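\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oP}{o_{\P}}
\newcommand{\OP}{O_{\P}}
\newcommand{\Pconv}{\xrightarrow{\ \P\ }}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[Lower bounds for the mean starting hitting time]{Lower bounds and
extremal graphs for the mean starting hitting time of a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the mean starting hitting time (Kemeny's constant) of an
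Erd\H{o}s--R\'enyi graph can be lowered without raising the degree. For fixed
$k\ge1$ and $d^k\ll n\ll d^{k+1}$, it is at least
$n\frac{d-1}{d-2}-(2k+2)-o(1)$ on every connected graph with $n$ vertices and
maximum degree at most $d$. For $k=1,2,3,5$ and $nd$ even we construct regular
graphs that attain this bound up to an additive $o(1)$. For $k\le3$ the same
bound, evaluated at the observed mean degree, holds and is sharp for bond
percolation with parameter at most $1/2$ on regular graphs. The
Erd\H{o}s--R\'enyi graph has $3$ in place of $2k+2$, so it loses exactly $2k-1$
steps in the limit.
\end{abstract}

\maketitle

\section{Introduction}
Hitting times measure how quickly a random walk finds its way through a graph,
and random graphs are the standard example on which they are small. They are by
now known precisely enough for additive constants to be visible. In this note we
determine, for a wide range of degrees, how many steps can be saved by choosing
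the graph more carefully.

Let $G=(V,E)$ be a simple graph on $n$ vertices with adjacency matrix $(a_{ij})$
and degrees $d_i$, and put $\pi_i=d_i/(2|E|)$. Write $H_{ij}$ for the expected
number of steps that simple random walk needs from $i$ to $j$, with $H_{ii}=0$.
If $G$ is connected, the \emph{mean starting hitting time}
\[
H(G)=\sum_{j\in V}\pi_jH_{ij}
\]
does not depend on $i$ and is also called Kemeny's constant. Otherwise we set
$H(G)=\infty$.

L\"owe and Torres \cite{LT14} showed that $H=n(1+o(1))$ on sufficiently dense
Erd\H{o}s--R\'enyi graphs, and Sylvester \cite{Syl} studied the sparsely connected
range. L\"owe and Terveer \cite{LT} turned to the fluctuations. In terms of the
eigenvalues $\lambda_i$ of the walk, their starting point can be written as
\begin{equation}\label{eq:LT}
H=n-3+T+\sum_{i=2}^n\frac{\lambda_i^3}{1-\lambda_i},
\qquad T=2\sum_{i<j}\frac{a_{ij}}{d_id_j}.
\end{equation}
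Their Central Limit Theorem (CLT) rests on discarding the last sum in the formula
for $H$, so that the U-statistic $T$ determines both the location and the
fluctuations of $H$. Recently, Bodirsky, Ciardo and Kang \cite{BCK} used the same
expansion to study the effect of a single edge, and van Belle and Klimovsky
\cite{BK} found the additive constant for directed random graphs of polynomial
degree.

As for lower bounds, the classical one is $H\ge(n-1)^2/n$; see \cite{Abi} for
recent bounds obtained by interlacing. For graphs of degree $d$ the natural
benchmark is $nh(d)$, where
\[
h(d)=\frac{d-1}{d-2}
\]
is the expected number of visits to the starting point on the infinite
$d$-regular tree. Comparison with this tree is an old idea, which McKay
\cite{McK} and Chung and Yau \cite{CY} used to bound the number of spanning trees
of regular graphs. We are interested in the next term. To our knowledge it has not
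been determined before for $d=o(n)$.

Let $H^*(n,d)$ be the minimum of $H(G)$ over all graphs with $n$ vertices and
maximum degree at most $d$. Throughout, $d=d_n$ and $n\to\infty$. For a fixed
integer $k\ge1$ we consider the range
\begin{equation}\label{eq:range}
d^k/n\to0\qquad\text{and}\qquad d^{k+1}/n\to\infty.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d$ be an integer satisfying \eqref{eq:range}, with $nd$ even. Then
\[
k+2-o(1)\le nh(d)-H^*(n,d)\le 2k+2+o(1).
\]
If $k\in\{1,2,3,5\}$, then
\[
H^*(n,d)=n\,\frac{d-1}{d-2}-(2k+2)+o(1),
\]
and there are $d$-regular graphs with $H(G)=H^*(n,d)+o(1)$.
\end{theorem}

Thus the optimal constant is $4$ for $n^{1/2}\ll d\ll n$, it is $6$ for
$n^{1/3}\ll d\ll n^{1/2}$, and it is $8$ for $n^{1/4}\ll d\ll n^{1/3}$. For
subpolynomial degrees, including fixed ones, we find the correction within a
factor of two.

\begin{theorem}\label{thm:small}
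Let $d\ge3$ be an integer with $nd$ even and $\log n/\log d\to\infty$. Then
\[
1-o(1)\le\frac{nh(d)-H^*(n,d)}{\frac{d}{d-2}\log_{d-1}n}\le2+o(1).
\]
\end{theorem}

To compare with \cite{LT} we return to independent edges. Take a $D$-regular
\emph{host} graph $\Gamma$ on $n$ vertices, and form $G$ by keeping each edge
independently with probability $p=d/D$. The complete host $K_n$ gives the
Erd\H{o}s--R\'enyi graph. Put
\[
\bar d=\frac{2|E|}{n},\qquad \Delta(G)=nh(\bar d)-H(G),\qquad
\sigma_n^2=\frac{2n(1-p)}{d^3}.
\]

\begin{theorem}\label{thm:perc}
Assume \eqref{eq:range} with $k\in\{1,2,3\}$, and consider hosts with $D\ge2d$.
\begin{enumerate}
\item[(a)] For every sequence of hosts,
$(T-n/d)/\sigma_n\Rightarrow\mathcal N(0,1)$, and
$\P(\Delta(G)>2k+2+\eps)\to0$ for every $\eps>0$.
\item[(b)] For $\Gamma=K_n$ we have $\Delta(G)\Pconv3$.
\item[(c)] There are hosts with $p\to0$ for which $\Delta(G)\Pconv2k+2$.
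\end{enumerate}
In both (b) and (c) we have $\max_{i\ge2}|\lambda_i|\Pconv0$ and
$(H(G)-M_n)/\sigma_n\Rightarrow\mathcal N(0,1)$, with a deterministic centering
$M_n=nh(d)-3+o(1)$ in (b) and $M_n=nh(d)-(2k+2)+o(1)$ in (c).
\end{theorem}

So the best host saves $2k-1$ steps over the Erd\H{o}s--R\'enyi graph, and the CLT
for the U-statistic does not notice. For $k\le2$ we have $\sigma_n\to0$, and the
saving is much larger than the fluctuations. The graphs in (c) have
$\sum_{i\ge2}\lambda_i^3=-1$. For $k\le2$, then, independent edges and a spectral
gap tending to one do not suffice to make the cubic term in \eqref{eq:LT}
negligible. For $k=3$ we have $\sigma_n\to\infty$, and the saving is seen only
after the number of edges has been accounted for, as in $\Delta(G)$.

\begin{rem}
The CLT in case (b) disagrees with Theorem 1.1 of the March 2020 version of
\cite{LT}. The scale there is asymptotic to $\sqrt2\,\sigma_n$, and the centering
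lacks the term $2n/d^2$ of $nh(d)$. We have not compared the journal version. We
prove (b) directly, since we need it as a benchmark.
\end{rem}

Section 2 expresses $H$ through closed walks, and Section 3 proves the lower bound.
The extremal graphs are built in Section 4. Section 5 gives a weaker construction
that works for all the degrees considered. Section 6 treats percolation, and
Section 7 assembles the proofs of the theorems. Two auxiliary lemmas are proved in
the appendix.

\section{Spectral decomposition and closed walks}
Let $G$ have no isolated vertices. The matrix $B=(b_{ij})$ with
$b_{ij}=a_{ij}/\sqrt{d_id_j}$ has eigenvalues
$1=\lambda_1\ge\dots\ge\lambda_n\ge-1$, and $T=\tr B^2$. If $G$ is connected, then
$H=\sum_{i\ge2}(1-\lambda_i)^{-1}$ by \cite[Section 3]{Lov}. Hence for every even
$L\ge2$,
\begin{equation}\label{eq:exp}
H=\sum_{l=0}^{L-1}\tr B^l-L+R_L,\qquad
R_L=\sum_{i=2}^n\frac{\lambda_i^L}{1-\lambda_i}\ge0.
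\end{equation}

\begin{lem}\label{lem:rest}
If $L$ is even and $\tr B^L\le3/2$, then $G$ is connected and
$R_L\le2L(\tr B^L-1)$.
\end{lem}
\begin{proof}
For $i\ge2$ we have $\lambda_i^L\le1/2$, so
$L(1-\lambda_i)\ge1-\lambda_i^L\ge1/2$.
\end{proof}

The trace of $B^l$ is the sum of $b_{v_0v_1}\cdots b_{v_{l-1}v_l}$ over all closed
walks $v_0,\dots,v_l=v_0$. Let $t_l$ be the contribution of the walks whose edges
form a tree. Thus $t_0=n$, $t_2=T$, and $t_l=0$ for odd $l$. Such a walk uses at
most $l/2$ edges. If all degrees are $(1+o(1))d$, it follows that for fixed $l$
\begin{equation}\label{eq:tl}
t_l=O(nd^{-l/2}).
\end{equation}
For $l\ge3$ let $c_l=c_l(G)$ count the closed walks of length $l$ with $l$ distinct
vertices, that is, the rooted oriented $l$-cycles. Put $c_l=0$ for $l\le2$.

\begin{lem}\label{lem:girth}
Assume \eqref{eq:range} and let $L=2k+2$. If all degrees of $G$ are $(1+o(1))d$ and
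$G$ has no cycle shorter than $L$, then $\tr B^l=t_l$ for $l<L$, and
\[
\tr B^L=(1+o(1))\,c_L/d^L+o(1).
\]
\end{lem}
\begin{proof}
A closed walk of length at most $L$ whose edges contain a cycle must be an
$L$-cycle. Moreover $t_L=o(1)$ by \eqref{eq:tl}.
\end{proof}

Finally, let $d\ge3$ be an integer and put $q=d-1$. Let $X_t$ be the distance from
the starting point after $t$ steps of simple random walk on the $d$-regular tree,
and let $\rho_t=\P(X_t=0)$. We use two classical facts \cite{Kes}. The expected
number of visits to a given vertex at distance $j$ is $h(d)q^{-j}$; in particular
$\sum_t\rho_t=h(d)$. Also, all $t$-step transition probabilities are at most
$\rho^t$, where $\rho=2\sqrt q/d$. Lifting walks to the tree shows that every
$d$-regular graph satisfies
\begin{equation}\label{eq:lift}
t_l\le n\rho_l\le\tr B^l-c_l/d^l.
\end{equation}

\section{A lower bound for the hitting time}
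\begin{prop}\label{prop:lower}
Let $G$ be connected, with $n\ge2$ vertices and maximum degree at most $d$, where
$d\ge3$. For every integer $r\ge1$,
\[
H(G)\ge nh(d)\bigl(1-q^{-r}\bigr)-\frac{2rd}{d-2}.
\]
\end{prop}
\begin{proof}
Let $Z$ be the pseudoinverse of $I-B$, so that $H=\tr Z$. Fix a vertex $x$. If $w$
is orthogonal to $(\sqrt{d_y})_y$, then expanding
$\langle w-Ze_x,(I-B)(w-Ze_x)\rangle\ge0$ gives
$Z_{xx}\ge2w_x-\langle w,(I-B)w\rangle$. For a function $f$ on $V$ take
$w_y=\sqrt{d_y/d_x}\,(f(y)-\pi(f))$, where $\pi(f)=\sum_y\pi_yf(y)$. This yields
\[
Z_{xx}\ge2f(x)-2\pi(f)-\frac1{d_x}\sum_{\{y,z\}\in E}(f(y)-f(z))^2.
\]
Let $N_j(x)$ be the ball of radius $j$ around $x$, and choose
$f=\sum_{j=0}^{r-1}q^{-j}\1_{N_j(x)}$. Then $f(x)=h(d)(1-q^{-r})$. By induction on
$j$, at most $d_xq^j$ edges leave $N_j(x)$. The sum over edges is therefore at most
$d_xf(x)$, and
\[
Z_{xx}\ge h(d)(1-q^{-r})-2\sum_{j=0}^{r-1}q^{-j}\pi(N_j(x)).
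\]
Now sum over $x$ and use
\[
\sum_x\pi(N_j(x))=\sum_y\pi_y|N_j(y)|\le1+d\,\frac{q^j-1}{q-1}
\le\frac{d\,q^j}{d-2}.\qedhere
\]
\end{proof}

\section{Removing the short cycles}
In this section $k\in\{1,2,3,5\}$ and $L=2k+2$. By \eqref{eq:exp}, we want a graph
without cycles shorter than $L$ for which $R_L$ is small. The usual dense graphs of
girth $L$ are bipartite, and their eigenvalue $-1$ alone contributes $1/2$ to
$R_L$. We therefore exclude even and odd cycles by separate devices.

\begin{prop}\label{prop:constr}
Let $d$ be an integer satisfying \eqref{eq:range}, with $nd$ even. For large $n$
there are $d$-regular graphs on $n$ vertices with no cycle shorter than $L$ and
with $c_L\le(1+o(1))d^L$.
\end{prop}

For the even cycles we use the following fact. For every $s$ in a suitable
geometric progression there is a symmetric $0$--$1$ matrix of order
$N=1+s+\dots+s^k$, with all row sums $s+1$, such that the bipartite graph having it
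as biadjacency matrix has no cycle shorter than $L$. For $k=1$ take the all-ones
matrix. For $k=2,3,5$ take the incidence matrix of a generalized $(k+1)$-gon of
order $(s,s)$ with a polarity. These exist for $s=2^j$, $s=2^{2j+1}$ and
$s=3^{2j+1}$, respectively; see \cite{LUW}.

Let $P$ be the graph on $N$ vertices given by the off-diagonal entries of this
matrix. Its degrees are $s$ or $s+1$. Paths and even cycles of $P$ lift to the
bipartite graph. Hence $P$ has no even cycle shorter than $L$, and two vertices are
joined by at most one path of length $k$. An $L$-cycle is thus determined by its
first $k+2$ steps, so
\begin{equation}\label{eq:cP}
c_L(P)\le N(s+1)^{k+2}=(1+o(1))s^L.
\end{equation}

For the odd cycles we use the construction of Alon \cite{Alon} and Alon and Kahale
\cite{AK}, in the following form.

\begin{lem}\label{lem:AK}
For every $\eps>0$ there are a finite vector space $W$ over $\F_2$ and a function
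$w\colon W\to[0,\infty)$ of mean $1$ with the following property. If
$\xi_1,\dots,\xi_l$ are independent and uniform in $W$ and $\xi_{l+1}=\xi_1$, then
$\tau_l=\E\prod_{j=1}^lw(\xi_j+\xi_{j+1})$ satisfies $\tau_l=0$ for odd $l<L$, and
$\tau_L\le1+\eps$.
\end{lem}

The degrees will be made exactly equal by a consequence of Tutte's factor theorem.

\begin{lem}\label{lem:factor}
Fix $0<\eta\le1/2$, and let $d\to\infty$ be an integer with $nd$ even. Let $F$ be a
graph on $n$ vertices with all degrees $(1+o(1))d/(1-\eta)$ and with
$\max_{i\ge2}|\lambda_i|\le1/2$. For large $n$, $F$ has a $d$-regular spanning
subgraph.
\end{lem}

Both lemmas are proved in the appendix.

\begin{proof}[Proof of Proposition \ref{prop:constr}]
Fix $0<\eta\le2^{-L}$, put $d'=d/(1-\eta)$, and take $W$ and $w$ from Lemma
\ref{lem:AK} with $\eps=\eta/2$. Choose $P$ with $n\le N=O(n)$. Let $V$ be a
uniformly random set of $n$ vertices of $P$, and give them independent uniform
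labels $\xi_v\in W$. Form a graph $F$ on $V$ by keeping each edge $\{u,v\}$ of
$P[V]$ independently with probability
\[
\theta\,w(\xi_u+\xi_v),\qquad\text{where }\theta=\frac{d'N}{sn}.
\]
These are probabilities for large $n$, because $w$ is fixed and
$\theta=O(d/n^{1/k})\to0$.

Given $u\in V$, the degree of $u$ in $P[V]$ is hypergeometric with mean
$(1+o(1))sn/N$. Given $V$ and $\xi_u$, the edges at $u$ are kept independently with
probability $\theta$. Since $d\ge n^{1/(k+1)}$, Chernoff's bound shows that all
degrees of $F$ are $(1+o(1))d'$ on an event $\mathcal A$ of probability $1-o(1)$.

The graph $F$ has no cycle shorter than $L$: even ones are absent from $P$, and odd
ones survive with probability zero. By \eqref{eq:cP},
\[
\E\,c_L(F)\le c_L(P)\,(n/N)^L\theta^L\tau_L\le(1+\eta/2+o(1))\,d'^L.
\]
So some outcome in $\mathcal A$ has $c_L(F)\le(1+\eta/2+o(1))d'^L$. For this
outcome and large $n$, Lemma \ref{lem:girth} gives
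$\sum_{i\ge2}\lambda_i^L\le\eta\le2^{-L}$. By Lemma \ref{lem:factor}, $F$ has a
$d$-regular spanning subgraph. It has no cycle shorter than $L$, and
$c_L\le(1+\eta)(1-\eta)^{-L}d^L$. Letting $\eta\to0$ sufficiently slowly completes
the proof.
\end{proof}

\section{Random regular graphs of large girth}
For the remaining degrees we condition a random regular graph on its girth. The
switching below goes back to Erd\H{o}s and Sachs \cite{ES} (see also \cite{MWW}),
and the count of closed walks follows Broder and Shamir \cite{BS}.

\begin{prop}\label{prop:random}
Let $3\le d<n$ with $nd$ even, and put $\Lambda=\log_qn$. Let $g=g_n\ge2$ be an
integer with $\Lambda\,(q^{g-1}/n+q^{-g})\to0$. For large $n$ there is a
$d$-regular graph on $n$ vertices with
\[
H\le nh(d)-\kappa+o(1),\qquad\text{where }\kappa=\frac{gd+d-1}{d-2}.
\]
\end{prop}

In this section $L$ is an even integer with $36\Lambda\le L\le38\Lambda$, so
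$L=O(\log n)$. Give each vertex $d$ half-edges. A perfect matching of the half-edges
defines a multigraph, in which loops and double edges count as cycles of length $1$
and $2$. Let $\Omega$ be the set of matchings without cycles of length at most $g$.

\begin{lem}\label{lem:switch}
For large $n$ the set $\Omega$ is nonempty. A uniform element of $\Omega$,
conditioned to contain at most $L$ given pairs, contains any further given pair with
probability at most $(1+\eps_0)/(nd)$, where $\eps_0=O((q^{g-1}+L)/n)$.
\end{lem}
\begin{proof}
Consider a matching containing the pair $\alpha\beta$. Call a half-edge $\gamma$,
with partner $\delta$, \emph{far} if both ends of the edge $\gamma\delta$ have
distance at least $g$ from both ends of $\alpha\beta$. At most $4q^{g-1}$ vertices
are closer than that, so at most $8dq^{g-1}$ half-edges are not far. For a far
$\gamma$, replace $\alpha\beta,\gamma\delta$ by $\alpha\gamma,\beta\delta$. A new
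cycle of length at most $g$ must consist of both new edges, a path between the ends
of $\alpha\beta$, and a path between the ends of $\gamma\delta$. Its length is then
the sum of the lengths of two old cycles.

Take a matching of maximal girth and, subject to this, with the fewest shortest
cycles. If its girth were at most $g$, switching an edge of a shortest cycle would
improve it. Hence $\Omega\ne\emptyset$.

Switchings also map $\Omega$ into $\Omega$. A matching containing $\alpha\beta$ and
the given pairs has at least $nd-8dq^{g-1}-2L$ switchings that keep the given pairs.
The result determines $\gamma$, $\delta$ and the original matching. So the
conditional probability of $\alpha\beta$ is at most $1/(nd-8dq^{g-1}-2L)$.
\end{proof}

Let $G$ be the graph of a uniform element of $\Omega$. Let $r_l$ be the sum over all
vertices $v$ of the probability that the non-backtracking random walk on $G$ started
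at $v$ is at $v$ after $l$ steps. Then $r_0=n$ and $r_l=0$ for $1\le l\le g$.

\begin{lem}\label{lem:nb}
For $g<l\le L$ we have $\E\,r_l\le1+\eps$, where $\eps L\to0$.
\end{lem}
\begin{proof}
Run the walk from $v$ and reveal pairs as they are needed. Call a step a
\emph{collision} if it reveals a new pair and leads to a vertex visited before. By
Lemma \ref{lem:switch}, each step is a collision with conditional probability
$O(L/n)$. Two or more collisions therefore have probability $O(L^4/n^2)$.

A closed walk needs a collision. If it has exactly one, its edges form a unicyclic
graph in which only $v$ can be a leaf. The walk then follows a path of length
$a\ge0$, goes $j\ge1$ times around a cycle of length $m>g$, and returns along the
path, so that $l=2a+jm$. Step $a+m$ must arrive at one of $f_a$ specified
half-edges, where $f_0=d-1$ and $f_a=d-2$ for $a\ge1$. All later steps are
prescribed. For given $a$ and $m$, the probability is thus at most
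\[
\frac{1+\eps_0}{nd}\,f_a\,q^{-a-(j-1)m}.
\]
For given $a$, at most one $m$ has $j=1$, and the factors $q^{-(j-1)m}$ of the others
sum to at most $\sum_{m>g}q^{-m}\le q^{-g}$. Since $\sum_{a\ge0}f_aq^{-a}=d$, we get
$\E\,r_l\le(1+\eps_0)(1+q^{-g})+O(L^4/n)$. The assumption on $g$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:random}]
The facts about the tree in Section 2 give
$\sum_{t\ge0}\P(X_t\le g)=h(d)(1+gd/q)=\kappa$. For $q\ge2$ we have
$\rho\le q^{-1/12}$, so $\rho^L\le n^{-3}$. A ball of radius $g$ in the tree has at
most $3q^g\le3n^2$ vertices. Hence $\sum_{t\ge L}\P(X_t\le g)=O(1/n)$.

Lifting to the tree shows that $\tr B^t=\sum_l\P(X_t=l)\,r_l$. By Lemma
\ref{lem:nb}, for $t\le L$,
\[
\E\tr B^t\le n\rho_t+\P(X_t>g)+\eps.
\]
The variables $Y_1=\sum_{t<L}(\tr B^t-n\rho_t)$ and $Y_2=\tr B^L-1$ are nonnegative,
and
\[
\E[Y_1+2LY_2]\le L-\kappa+o(1).
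\]
Choose a graph for which $Y_1+2LY_2$ is at most its mean. For large $n$ it has
$Y_2\le1/2$. Now \eqref{eq:exp} and Lemma \ref{lem:rest} give
$H\le nh(d)+Y_1-L+2LY_2\le nh(d)-\kappa+o(1)$.
\end{proof}

\section{A CLT for percolation on a regular graph}
We now work under the assumptions of Theorem \ref{thm:perc}, with an arbitrary host.
Again $L=2k+2$. Note that $n=o(d^4)$, $\sigma_n=o(d)$ and
$\bar d-d=\OP(\sqrt{d/n})$.

Let $\mathcal D$ be the event that $|d_i-d|\le d^{2/3}$ for all $i$. By Chernoff's
bound, $\P(\mathcal D^c)$ decays faster than any power of $n$. We read $1/d_i$ as $1$
if $d_i=0$. All variables whose expectations we take are bounded by a power of $n$, so
the contribution of $\mathcal D^c$ is negligible. Pointwise statements below are made
on $\mathcal D$. We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM} in the
form
\begin{equation}\label{eq:ES}
\V f(G)\le\E\sum_{e\in E}\bigl(f(G)-f(G-e)\bigr)^2.
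\end{equation}
Put
\[
y_i=\frac1{d_i}-\frac1d,\qquad z_i=\sum_ja_{ij}y_j,\qquad
Q=\sum_{i,j}a_{ij}y_iy_j.
\]
The central moments of the binomial distribution give $\E y_i^2=O(d^{-3})$ and
$\E y_i^4=O(d^{-6})$.

\begin{lem}\label{lem:T}
We have $\E\sum_iz_i^2=O(n/d^2)$ and $\E Q^2=O(n/d^5)$. Moreover,
$(T-n/d)/\sigma_n\Rightarrow\mathcal N(0,1)$ and $T=n/\bar d+\oP(1)$.
\end{lem}
\begin{proof}
Given $a_{ij}=1$, the variables $d_i-1$ and $d_j-1$ are independent and
$\mathrm{Bin}(D-1,p)$-distributed. As in \cite{LT}, the binomial theorem shows that
$1/d_i$ then has conditional mean $(1-(1-p)^D)/d$. Hence $|\E z_i|\le e^{-d}$ and
$|\E Q|\le ne^{-2d}$, and it suffices to bound the variances.

Deleting an edge $\{i,j\}$ changes $z_i$ by $-y_j$. At most $O(d^2)$ other edges of
$G$ affect $z_i$, each by $O(d^{-2})$. By \eqref{eq:ES},
\[
\sum_i\V z_i\le\E\sum_jd_jy_j^2+O(n/d^2)=O(n/d^2).
\]
Deleting $\{u,v\}$ changes $Q$ by
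$-2y_uy_v+O\bigl(d^{-2}(|z_u|+|z_v|+|y_u|+|y_v|)\bigr)$. Therefore
\[
\V Q=O(d)\,\E\sum_u\bigl(y_u^4+d^{-4}z_u^2+d^{-4}y_u^2\bigr)=O(n/d^5).
\]
Finally, substitute $1/d_i=1/d+y_i$ in $T$ and use $\sum_id_iy_i=n-n\bar d/d$ to get
\[
T=\frac nd-\frac{n(\bar d-d)}{d^2}+Q
=\frac n{\bar d}-\frac{n(\bar d-d)^2}{\bar d\,d^2}+Q.
\]
Here $n(\bar d-d)/d^2$ is a centered and rescaled binomial variable of variance
$\sigma_n^2$, and $Q=\OP(\sigma_n/d)$. Both assertions about $T$ follow.
\end{proof}

The next lemma shows that the contribution of the trees does not depend on the host.

\begin{lem}\label{lem:trees}
We have
\[
\sum_{l<L}t_l=nh(\bar d)+\oP(1)=nh(d)+T-\frac nd+\oP(1).
\]
\end{lem}
\begin{proof}
Let $u_i=\sum_jb_{ij}^2=1/d+z_i/d_i$. By Lemma \ref{lem:T},
\begin{equation}\label{eq:u}
\sum_i(u_i-1/d)^2=\OP(n/d^4),\qquad\sum_i(u_i-1/d)=\OP(\sigma_n).
\end{equation}
Hence $\sum_iu_i^2=n/d^2+\oP(1)$. Also
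\[
\sum_{i,j}b_{ij}^4-\frac{2T}{d^2}+\frac{n\bar d}{d^4}
=\sum_{i,j}a_{ij}\Bigl(\frac1{d_id_j}-\frac1{d^2}\Bigr)^2
=O(d^{-2})\sum_id_iy_i^2=\OP(n/d^4),
\]
so $\sum_{i,j}b_{ij}^4=n/d^3+\oP(1)$. A walk counted by $t_4$ has $v_0=v_2$ or
$v_1=v_3$. Thus
\[
t_4=2\sum_iu_i^2-\sum_{i,j}b_{ij}^4=\frac{2n}{d^2}-\frac n{d^3}+\oP(1).
\]
Of the five rooted plane trees with three edges, two are stars and three are paths.
Maps of these trees into $G$ that are not injective have total weight $O(n/d^4)$.
Consequently
\[
t_6=2\sum_iu_i^3+3\sum_{i,j}u_ib_{ij}^2u_j+O(n/d^4).
\]
Since $u_i=O(1/d)$, each of the two sums equals
$n/d^3+O(d^{-2}\sum_i|u_i-1/d|)$. By \eqref{eq:u} and Cauchy--Schwarz the error is
$\OP(n/d^4)$, so $t_6=5n/d^3+\oP(1)$. Terms with $l\ge L$ are $o(1)$ by
\eqref{eq:tl}. Altogether,
\[
\sum_{l<L}t_l=n+T+\frac{2n}{d^2}+\frac{4n}{d^3}+\oP(1).
\]
Both claims now follow from $h(x)=1+x^{-1}+2x^{-2}+4x^{-3}+O(x^{-4})$, from
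$T=n/\bar d+\oP(1)$, and from $n\bar d^{-j}=nd^{-j}+\oP(1)$ for $j=2,3$.
\end{proof}

On an expander, the last sum in \eqref{eq:LT} may be much larger than $\sigma_n$, but
it hardly fluctuates. Related one-edge estimates for the complete host appear in
\cite{BCK}.

\begin{prop}\label{prop:clt}
If $\max_{i\ge2}|\lambda_i|\Pconv0$, then $H=T+\gamma_n+\oP(\sigma_n)$ for a
deterministic sequence $\gamma_n$.
\end{prop}
\begin{proof}
Choose $\eta=\eta_n\to0$ with $\P(\max_{i\ge2}|\lambda_i|>\eta)\to0$. Let $\chi$ be a
smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, and put
$\phi(x)=\chi(x/\eta)\,x^3/(1-x)$. Then $\phi''(x)=O(\eta)$ and
$\phi'(x)=O(\eta|x|)$ uniformly in $x$. With probability tending to one,
$H=n-3+T+\tr\phi(B)$. So it suffices to show that $\V\tr\phi(B)=o(\sigma_n^2)$.

Deleting an edge $\{u,v\}$ replaces $B$ by $B+K$, where $K$ is supported on the rows
and columns $u$ and $v$. We have $K_{uv}=O(1/d)$, and the rest of each of these rows
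has norm $O(d^{-3/2})$. Hence $\tr K^2=O(d^{-2})$. Put $\Psi=\phi'(B)$. Let $\psi_i$
and $\psi_j'$ be orthonormal eigenvectors of $B$ and $B+K$, with eigenvalues
$\lambda_i$ and $\lambda_j'$. Then
\begin{multline*}
\tr\bigl(\phi(B+K)-\phi(B)-\Psi K\bigr)\\
=\sum_{i,j}\langle\psi_i,\psi_j'\rangle^2
\bigl(\phi(\lambda_j')-\phi(\lambda_i)-\phi'(\lambda_i)(\lambda_j'-\lambda_i)\bigr).
\end{multline*}
By Taylor's formula this is $O(\eta\tr K^2)=O(\eta/d^2)$. Furthermore,
\[
|\tr\Psi K|=O\bigl(d^{-1}|\Psi_{uv}|+d^{-3/2}(\|\Psi e_u\|+\|\Psi e_v\|)\bigr).
\]
Squaring and summing over the edges of $G$ bounds the sum in \eqref{eq:ES} by
$O(d^{-2}\tr\Psi^2+\eta^2n/d^3)$. Since $\tr\Psi^2=O(\eta^2T)=O(\eta^2n/d)$, this is
$O(\eta^2\sigma_n^2)$.
\end{proof}

\section{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:lower} with $r=k+1$ gives $H^*\ge nh(d)-(2k+2)-o(1)$.
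Proposition \ref{prop:random} applies with $g=k+1$, because $\Lambda$ is bounded, and
gives $H^*\le nh(d)-(k+2)+o(1)$.

For $k\in\{1,2,3,5\}$ take the graphs of Proposition \ref{prop:constr}, with
$L=2k+2$. Lemma \ref{lem:girth} gives $\tr B^L\to1$, so they are connected and
$R_L\to0$ by Lemma \ref{lem:rest}. By Lemma \ref{lem:girth} and \eqref{eq:lift},
$\sum_{l<L}\tr B^l\le nh(d)$. Now \eqref{eq:exp} yields $H\le nh(d)-L+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Here $\Lambda=\log_qn\to\infty$. Apply Proposition \ref{prop:lower} with
$r=\lceil\Lambda\rceil$ and Proposition \ref{prop:random} with
$g=\lfloor\Lambda-\sqrt\Lambda\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perc}]
Let $L=2k+2$. By \eqref{eq:exp} we have $H\ge\sum_{l<L}t_l-L$. So (a) follows from
Lemmas \ref{lem:T} and \ref{lem:trees}.

For (b), let $3\le l\le L$. A closed walk of length $l$ on $m<l$ vertices whose edges
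do not form a tree uses at least $m$ edges. The expected number of such walks is
therefore $O(d^{l-1})$. Next, $\E c_l=(1+o(1))d^l$. Two distinct $l$-cycles with a
common edge intersect in a forest, so $\V c_l/d^{2l}=O(1/(nd)+d^{-l})\to0$. Hence
$\tr B^l=t_l+1+\oP(1)$, and in particular $\tr B^L\Pconv1$. For $l\le2$ we have
$\tr B^l=t_l$. By \eqref{eq:exp} and Lemmas \ref{lem:rest} and \ref{lem:trees},
\[
H=nh(\bar d)+(L-3)-L+\oP(1).
\]

For (c), choose an even $D$ with $D/d\to\infty$ and $D^k=o(n)$, and let $\Gamma$ be
the $D$-regular graph of Proposition \ref{prop:constr}. Then $G$ has no cycle shorter
than $L$, and $\E c_L(G)=p^Lc_L(\Gamma)\le(1+o(1))d^L$. By Lemma \ref{lem:girth}, the
nonnegative variable $(\tr B^L-1)\1_{\mathcal D}$ has mean $o(1)$. So again
$\tr B^L\Pconv1$, and this time $H=nh(\bar d)-L+\oP(1)$.

In both cases $\tr B^L\Pconv1$ implies $\max_{i\ge2}|\lambda_i|\Pconv0$. Let $\delta$
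be the limit of $\Delta(G)$. By Lemma \ref{lem:trees},
\begin{equation}\label{eq:final}
H=nh(d)-\delta+(T-n/d)+\oP(1).
\end{equation}
If $k=3$, then $\sigma_n\to\infty$, and the CLT holds with $M_n=nh(d)-\delta$ by Lemma
\ref{lem:T}. If $k\le2$, it holds with $M_n=n/d+\gamma_n$ by Proposition
\ref{prop:clt}. In this case $\sigma_n\to0$, so \eqref{eq:final} forces
$M_n=nh(d)-\delta+o(1)$.
\end{proof}

\begin{rem}
We do not know whether $2k+2$ is attained for $k=4$ or $k\ge6$. The following shows
what a regular example would require. Suppose that $n=o(d^{k+1})$ and that $d$-regular
graphs satisfy $H=nh(d)-L+o(1)$, with $L=2k+2$. Since $n\sum_{l\ge L}\rho_l\to0$, it
follows from \eqref{eq:exp} and \eqref{eq:lift} that $R_L\to0$ and that
$\tr B^l=n\rho_l+o(1)$ for $l<L$. In particular $c_l=o(d^l)$ for $l\le2k+1$. For $k=4$
this asks for graphs of degree $d\gg n^{1/5}$ with a vanishing fraction of the random
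number of $8$-cycles, an approximate version of the extremal problem for $C_8$.

It also follows that $\sum_{i\ge2}\lambda_i^{2k+1}\to-1$ and
$\sum_{i\ge2}\lambda_i^{2k+2}\to0$. By Cauchy--Schwarz, $\tr B^{2k}\to\infty$, which
means $n/d^k\to\infty$. So the first condition in \eqref{eq:range} is necessary for
regular graphs to attain the constant $2k+2$.
\end{rem}

\appendix
\section{Auxiliary results}
\begin{proof}[Proof of Lemma \ref{lem:AK}]
Put $m=L-1$. Let $\F$ be a large finite field of characteristic $2$, with trace
$\Tr\colon\F\to\F_2$. Set $W=\F^m$ and $\gamma(x)=(x,x^3,\dots,x^{2m-1})$. Any $2m$
vectors $\gamma(x)$ with distinct nonzero $x$ are linearly independent over $\F_2$.
Indeed, if the odd power sums of a nonempty set of such $x$ vanish up to order
$2m-1$, then by squaring all its power sums of orders $1,\dots,2m$ vanish. This is
impossible by the Vandermonde determinant.

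For $j\in\F_2$ let $S_j=\{x\ne0:\Tr x^{2m+1}=j\}$. Let $\nu$ be the law of
$\gamma(x_0)+\gamma(x_1)$, where the $x_j$ are independent and uniform in $S_j$, and
put $w=|W|\nu$. Then
\[
\tau_l=|W|\,\nu^{*l}(0)=\sum_\chi\hat\nu(\chi)^l,
\]
where $\chi$ runs over the characters of $W$. Suppose that $l\le m$ and that $l$
vectors from $\gamma(S_0)$ and $l$ vectors from $\gamma(S_1)$ sum to zero. By linear
independence each vector occurs an even number of times, so $l$ is even. Thus
$\tau_l=0$ for odd $l<L$.

Weil's bound \cite[Theorem 5.38]{LN} states that
$|\sum_{x\in\F}(-1)^{\Tr f(x)}|\le(\deg f-1)|\F|^{1/2}$ for every polynomial $f$ of
odd degree. For $\chi\ne1$ we have $\chi(\gamma(x))=(-1)^{\Tr f(x)}$, where $f$ has
odd degree at most $2m-1$. Applying the bound to $x^{2m+1}$, $f$ and $f+x^{2m+1}$ gives
$|S_j|=|\F|/2+O(|\F|^{1/2})$ and $\sum_{x\in S_j}\chi(\gamma(x))=O(|\F|^{1/2})$. Hence
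$\hat\nu(\chi)=O(1/|\F|)$, and $\tau_L\le1+O(|\F|^{m-L})=1+O(1/|\F|)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Write $\vol S$ for the sum of the degrees in $S$, and $e(S,S')$ for the number of edges
between $S$ and $S'$. By Tutte's theorem \cite{Tut}, $F$ has a $d$-regular spanning
subgraph if and only if, for all disjoint sets $S,S'$ of vertices,
\begin{equation}\label{eq:tutte}
d|S|-d|S'|+\vol S'-e(S,S')\ge\omega.
\end{equation}
Here $\omega$ counts the components $C$ of $F-(S\cup S')$ for which $d|C|+e(C,S')$ is
odd. Put $U=S\cup S'$. If $U=\emptyset$, then \eqref{eq:tutte} holds because $F$ is
connected and $nd$ is even.

Let $U\ne\emptyset$, and put $X=\vol S'-e(S,S')$ and $Y=\vol S-e(S,S')$. The
assumption on the degrees gives $d|S|-d|S'|=(1-\eta)(Y-X)+o(d|U|)$. The left side of
\eqref{eq:tutte} is therefore at least $\eta(X+Y)-o(d|U|)$. With $f=\1_S-\1_{S'}$ and
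sums over the edges of $F$,
\[
X+Y=\sum_{\{u,v\}}|f(u)+f(v)|\ge\frac12\sum_{\{u,v\}}(f(u)+f(v))^2
\ge\frac{1+\lambda_n}2\vol U\ge\frac{d|U|}4.
\]
So for large $n$ the left side of \eqref{eq:tutte} is at least $\eta d|U|/5$.

All components $C$ of $F-U$, with at most one exception, have at most half of the
total volume. For these, $e(C,U)\ge\frac12(1-\lambda_2)\vol C\ge d/4$. Hence
$\omega\le1+4\vol U/d=O(|U|)$. As $d\to\infty$, this proves \eqref{eq:tutte}.
\end{proof}

\end{document}
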